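# The Sharp Exponent for Global Convergence of the Secant Method in Impulse Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-phase schemes for impulse noise restore the detected pixels by relaxation, and every update calls for the root of a scalar equation. For the potential $|t|^\alpha$, $1<\alpha\le2$, Chan, Ho and Nikolova compute this root by Newton's method from a specially constructed initial guess. In this paper, we ask when no such construction is needed. We prove that the plain secant method converges from every pair of distinct starting points if and only if $\alpha\ge4/3$. In comparison, Newton's method converges from all but countably many starting points if and only if $\alpha\ge3/2$. Both thresholds hold for any number of neighbors, with any values and positive weights. When $\alpha>4/3$ and the starting points enclose the root, the secant errors satisfy a geometric bound whose constants depend only on $\alpha$.

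## 1 Introduction

An image corrupted by impulse noise has some pixels whose values are lost and others which are intact. The two-phase schemes in [4, 5] detect the former by a median-type filter, and recompute them by the variational method of Nikolova [10]. The minimization proceeds one pixel at a time, so its basic operation is the solution of a scalar equation $H(z)=0$. For the potential $|t|^\alpha$ with $1<\alpha<2$, the function $H$ is increasing, but has a vertical tangent at the value of each neighbor. Chan, Ho and Nikolova [3] therefore locate the root among the sorted neighbors, test a midpoint, and construct an initial guess from which Newton's method converges. They recommend $1.25\le\alpha\le1.40$.

It is natural to ask whether this preparation is required by the equation or only by Newton's method. In other words, for which $\alpha$ can a classical superlinear iteration be started anywhere, with no safeguard? Hybrid methods which fall back on bisection always converge, see [1]. Our question concerns the plain iterations.

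The closest result that we know is due to Kahan [9]. Roughly speaking, he proved that for a continuously differentiable function which changes sign, the secant method converges throughout an interval whenever Newton's method does. This gives no information where Newton's method fails. Nor is monotonicity enough. Garijo and Jarque [8] found attracting four-cycles of the secant method for polynomials, and Burdakov, Dai and Huang [2] gave a four-cycle for the derivative of a strongly convex function.

We show that the secant method converges from every pair of distinct points exactly when $\alpha\ge4/3$. The threshold for Newton's method is $3/2$. Thus Newton's method needs a good start throughout the range recommended in [3], while the secant method needs none in the upper part of that range. The secant convergence theorem also covers every even potential $\varphi$ for which $t\varphi''(t)/\varphi'(t)$ stays in $[\gamma,1]$ for some $\gamma>1/3$, under the regularity assumptions of §2.

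The main difficulty is that the slopes of $H$ are bounded neither above nor away from zero, and that the secant errors need not decrease. We show that $H$ distorts cross-ratios no more than the cube root does. From this we obtain a Lyapunov function for the iteration, with the golden ratio in its exponent. Cross-ratio distortion is a standard tool in one-dimensional dynamics, see [7].

The paper is organized as follows. In §2, we recall the equations and the secant iteration. Convergence is proved in §3. In §4, we show that $4/3$ is sharp and make the comparison with Newton's method. Conclusions are given in §5.

## 2 Review of the Equations and the Secant Method

### 2.1 The scalar equations

Let $d_1,\dots,d_4$ be the current values of the neighbors of a noise candidate, minus its observed value. Let $\beta>0$ be the regularization parameter and $\xi=\beta\sum_j\varphi'(-d_j)$. The relaxation in [3, Algorithm A] leaves the observed value unchanged if $|\xi|\le1$. Otherwise it adds the solution $z$ of

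$$\beta\sum_{j=1}^4\varphi'(z-d_j)=\operatorname{sgn}(\xi).\tag{1}$$

We consider the more general equation

$$H(z)\equiv-c+\sum_{j=1}^K\beta_j\,\psi(z-d_j)=0,\qquad\psi=\varphi',\tag{2}$$

where $K\ge1$, $\beta_j>0$, and $c,d_j\in\mathbb R$. Note that $c=\pm1$ in (1).

For $0<\gamma\le1$, we call $\varphi$ *$\gamma$-admissible* if it is even, is $\mathcal C^1$ on $\mathbb R$ and $\mathcal C^2$ away from zero, and satisfies

$$0<\gamma\,\psi(t)\le t\,\psi'(t)\le\psi(t),\qquad t>0.\tag{3}$$

Then $\psi(t)/t$ is nonincreasing and $\psi(t)/t^\gamma$ is nondecreasing for $t>0$. Hence $H$ is an increasing bijection of $\mathbb R$, and has a unique root $z^*$. For $1<\alpha\le2$ and $\varepsilon>0$, both $|t|^\alpha$ and $(\varepsilon+t^2)^{\alpha/2}$ are admissible with $\gamma=\alpha-1$. Potentials with a bounded derivative are not admissible.

### 2.2 The secant iteration

Write $H[x,y]=(H(y)-H(x))/(y-x)$. Given $z_0\ne z_1$, the secant method is

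$$z_{n+2}=z_{n+1}-\frac{H_{n+1}}{s_n}=z_n-\frac{H_n}{s_n},\qquad H_n=H(z_n),\quad s_n=H[z_n,z_{n+1}]>0.\tag{4}$$

It stops if it meets the root, which we count as convergence. All statements below refer to the iterates produced up to that time. Put $q_n=H_{n+1}/H_n$. By (4),

$$s_{n+1}=(1-q_{n+1})s_n,\qquad H[z_n,z_{n+2}]=(1-q_nq_{n+1})s_n.\tag{5}$$

In particular, $q_n<1$ for $n\ge1$. We call the index $n$ *bracketing* if $q_n<0$, and *one-sided* if $q_n>0$. The closed interval with endpoints $z_n$ and $z_{n+1}$ is denoted by $I_n$.

Throughout, $\tau=(1+\sqrt5)/2$. For $H(z)=\sqrt[3]z$, the iteration has the cycle

$$\tau^3,\quad1,\quad-\tau^3,\quad-1,\tag{6}$$

which is the cycle in [2] up to scaling. Our estimates must therefore be exact on (6).

## 3 Convergence of the Secant Method

We begin with two inequalities for the slopes of $H$. Neither depends on the data in (2).

**Lemma 1.** *Let $\varphi$ be $\gamma$-admissible and let $x<y$.*

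*(a) If $x,y\notin\{d_j\}$, then*

$$H'(x)H'(y)\ge\gamma^2H[x,y]^2.\tag{7}$$

*For $\varphi=|t|^{1+\gamma}$ with $\gamma<1$, equality implies that $d_j=(x+y)/2$ for all $j$.*

*(b) If $\gamma\ge1/3$ and $x\le x'<y'\le y$, then $H[x',y']\ge H[x,y]/4$.*

*Proof.* (a) Let $a\ge b>0$. Write $a/b=e^{2\sigma}$ and $\psi(a)/\psi(b)=e^{2\omega}$. By (3), we have $0\le\omega\le\sigma$ and

$$m\equiv\sqrt{\frac{\psi(a)\psi(b)}{ab}}\le\frac1\gamma\sqrt{\psi'(a)\psi'(b)}.$$

Moreover,

$$\psi[-b,a]=m\,\frac{\cosh\omega}{\cosh\sigma}\le m,\qquad\psi[b,a]=m\,\frac{\sinh\omega}{\sinh\sigma}\le m,$$

where $a>b$ in the second formula. Since $\psi$ is odd, this proves (7) for each term of the sum in (2). The Cauchy–Schwarz inequality gives it for $H$. For the power potential, $\omega=\gamma\sigma$, so equality is possible only in the first formula with $a=b$.

(b) It suffices to prove that $\psi'(t)\ge\psi[x,y]/4$ for nonzero $t\in[x,y]$, and then to translate, integrate and sum. By symmetry, assume that $|x|\le y$. By (3), $\psi'(t)\ge\psi(y)/(3y)$. If $x\ge0$, then $\psi[x,y]\le\psi(y)/y$. If $x=-\sigma^3y$ with $0<\sigma\le1$, then $|\psi(x)|\le\sigma\psi(y)$, and

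$$\psi[x,y]\le\frac{1+\sigma}{1+\sigma^3}\,\frac{\psi(y)}y=\frac1{1-\sigma+\sigma^2}\,\frac{\psi(y)}y\le\frac43\,\frac{\psi(y)}y.$$

The claim follows in both cases. $\square$

For $x_1<x_2<x_3<x_4$, define the cross-ratio

$$\operatorname{cr}(x_1,x_2,x_3,x_4)=\frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_2)(x_4-x_1)}.$$

The next lemma is an integrated form of (7).

**Lemma 2.** *Let $\varphi$ be $\gamma$-admissible with $\gamma\ge1/3$. Let $X$ be the cross-ratio of $x_1<\dots<x_4$, and $Y$ that of $H(x_1),\dots,H(x_4)$. Then*

$$9\gamma^2\,\frac XY\le\frac{4\tau}3\,(\tau^3+X).\tag{8}$$

*For $\varphi=|t|^{4/3}$ and $\gamma=1/3$, equality implies that $d_j=(x_1+x_4)/2$ for all $j$.*

*Proof.* Any four increasing points can be sent to points $-R,-1,1,R$ by a Möbius map which is finite and increasing on their convex hull. Indeed, send the outer points to $0$ and $\infty$, scale so that the inner points have product one, apply $x\mapsto(x-1)/(x+1)$, and scale again. Hence there are increasing Möbius maps $\mu_1,\mu_2$ such that $\mu_1$ sends $-R,-1,1,R$ to $x_1,\dots,x_4$, and $G=\mu_2\circ H\circ\mu_1$ satisfies

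$$G(\pm1)=\pm1,\qquad G(\pm R)=\pm S$$

for some $S>1$. Since cross-ratios are Möbius invariant,

$$X=\sinh^2(\tfrac12\log R),\qquad Y=\sinh^2(\tfrac12\log S).$$

Every Möbius map satisfies $\mu'(x)\mu'(y)=\mu[x,y]^2$. Therefore $G$ also satisfies (7). Put $h(x)=G(x)-G(-x)$. Except at finitely many $x\in[1,R]$,

$$h'(x)\ge2\sqrt{G'(x)G'(-x)}\ge\gamma\,h(x)/x.\tag{9}$$

Thus $h(x)/x^\gamma$ is nondecreasing, and $S\ge R^\gamma$. With $\sigma=\frac16\log R$, we obtain

$$X=\sinh^23\sigma,\qquad Y\ge\sinh^2(3\gamma\sigma)\ge9\gamma^2\sinh^2\sigma.$$

Let $T=\sinh3\sigma/\sinh\sigma=3+4\sinh^2\sigma$. Then $9\gamma^2X/Y\le T^2$ and $4X=T^2(T-3)$. Now (8) follows from the identity

$$\frac{4\tau}3(\tau^3+X)-T^2=\frac\tau3\,(T-2\tau)^2(T+\tau).$$

If equality holds in (8), then $h(x)/x^\gamma$ is constant, so (9) consists of equalities. For $\varphi=|t|^{4/3}$, Lemma 1(a) then gives $d_j=(\mu_1(-x)+\mu_1(x))/2$ for all but finitely many $x\in[1,R]$. Let $x\to R$. $\square$

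Our Lyapunov function is

$$V_n=\frac{|H_nH_{n+1}|^\nu}{s_n},\qquad\nu=\frac\tau2=0.809\ldots$$

By (5),

$$\frac{V_{n+1}}{V_n}=\frac{|q_nq_{n+1}|^\nu}{1-q_{n+1}}.\tag{10}$$

We first treat the sign pattern of (6), in which two iterates on one side of the root are followed by two on the other side. This pattern determines the threshold.

**Lemma 3.** *Let $\varphi$ be $\gamma$-admissible with $\gamma\ge1/3$. If $0<q_n<1$, $q_{n+1}<0$ and $q_{n+2}>0$, then*

$$V_{n+2}\le\frac{V_n}{9\gamma^2}.$$

*For $\varphi=|t|^{4/3}$, $\gamma=1/3$ and $c\ne0$, the inequality is strict.*

*Proof.* Write $q=q_n$, $r=-q_{n+1}$ and $q'=q_{n+2}$, and put

$$t=1-q',\qquad u=qr,\qquad v=q'r,\qquad w=\sqrt{uv},\qquad k=t(1+r).$$

By (10), $\Lambda\equiv V_n/V_{n+2}=k/w^\tau$. We have to show that $\Lambda\ge9\gamma^2$.

By symmetry, assume that $H_n>0$. Then $z_{n+2}<z_{n+3}<z_{n+1}<z_n$. By (4),

$$\frac{z_{n+3}-z_{n+2}}{z_{n+1}-z_{n+3}}=r,\qquad\frac{z_n-z_{n+1}}{z_n-z_{n+2}}=1-q.$$

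The values of $H/H_n$ at these four points are $-qr$, $-qrq'$, $q$ and $1$. Hence the two cross-ratios are

$$X=r-u,\qquad Y=\frac{tX}{(1+u)(1+v)}.$$

Since $\tau^3=2\tau+1$, Lemma 2 gives

$$9\gamma^2(1+w)^2\le9\gamma^2(1+u)(1+v)\le\frac{4\tau}3\,(k+2\tau t-tu).\tag{11}$$

Next we bound $2\tau t-tu$ in terms of $k$ and $w$. By the Cauchy–Schwarz inequality,

$$k=(t+tr)(t+q')\ge(t+\sqrt{tv})^2.$$

Put $\eta=\tau^2tu$. The arithmetic-geometric mean inequality with weights $\tau^{-2}$ and $\tau^{-1}$ yields

$$\sqrt k\ge\tau^2t\left(\frac1{\tau^2}+\frac1\tau\,\frac w{\sqrt\eta}\right)\ge\tau^2t\left(\frac w{\sqrt\eta}\right)^{1/\tau}.$$

Put $\zeta=(k^\tau/w^2)^{1/\sqrt5}$. We rearrange, and use the same inequality with weights $1/(2\tau)$ and $\sqrt5/(2\tau)$:

$$\tau^2t\le\eta^{1/(2\tau)}\zeta^{\sqrt5/(2\tau)}\le\frac{\eta+\sqrt5\,\zeta}{2\tau}.$$

Therefore

$$2\tau t-tu\le\sqrt5\,\zeta/\tau^2.\tag{12}$$

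Let $a=1/\tau$ and $b=\tau/\sqrt5$. Both lie in $(0,1)$, and $1/a+1/b=3$. We have $k=\Lambda w^{1+a}$ and $\zeta=\Lambda^bw^{1-b}$. Insert (12) into (11), divide by $w$, and write $w=e^x$. The result is

$$9\gamma^2(2+2\cosh x)\le\max\{\Lambda,\Lambda^b\}\,E(x),\qquad E(x)\equiv\frac43\left(\frac{e^{ax}}a+\frac{e^{-bx}}b\right).\tag{13}$$

Here $E(0)=4$ and $E'(0)=0$. By convexity, $e^{\lambda x}\le\frac{1+\lambda}2e^x+\frac{1-\lambda}2e^{-x}$ for $|\lambda|\le1$. Using $a(1+a)=1$, $b(1-b)=1/5$ and $a+b=3/\sqrt5$, we get

$$E''(x)=\frac43\left(ae^{ax}+be^{-bx}\right)\le\frac45e^x+\frac{4(\sqrt5-1)}5e^{-x}<2\cosh x.$$

Hence $E(x)\le2+2\cosh x$, with equality only at $x=0$. By (13), $\max\{\Lambda,\Lambda^b\}\ge9\gamma^2\ge1$. This forces $\Lambda\ge1$, and therefore $\Lambda\ge9\gamma^2$.

Finally, let $\varphi=|t|^{4/3}$ and $\gamma=1/3$, and suppose that $\Lambda=1$. Then $x=0$, and both inequalities in (11) are equalities. The first gives $u=v=w=1$, so that $H_n+H_{n+2}=0$. The second gives $d_j=(z_n+z_{n+2})/2$ for all $j$, by Lemma 2. Since $\psi$ is odd, $H_n+H_{n+2}=-2c$. Thus $c=0$. $\square$

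The remaining sign patterns can be handled by Lemma 1(b) alone. Suppose that $\gamma\ge1/3$ and that the index $0$ is bracketing. We will use the following facts.

**F1.** Let $n$ be one-sided, and let $\ell<n$ be the last bracketing index before it. Then $z_{\ell+1},\dots,z_{n+1}$ move monotonically toward $z^*$ from one side, so $I_n\subset I_\ell$. By (5) and Lemma 1(b),

$$\frac14\le\frac{s_n}{s_\ell}=\prod_{i=\ell+1}^n(1-q_i)\le1.$$

Hence $q_n\le3/4$. If $n-1$ is also one-sided, then $(1-q_{n-1})(1-q_n)\ge1/4$.

**F2.** If $n$ is bracketing, then $z_{n+2}\in I_n$. By (5) and Lemma 1(b), $q_nq_{n+1}\le3/4$.

**F3.** If $n$ is one-sided, then $z_{n+1}$ lies between $z_n$ and $z_{n+2}$. By (5) and Lemma 1(b), $q_nq_{n+1}\ge-3$.

**F4.** For every $n$,

$$|z_{n+2}-z^*|\le3\,|H_nH_{n+1}|^{1/2}/s_n=3\,V_n^{1/\tau}s_n^{1/\tau-1}.$$

To see this, let $\ell\le n$ be the last bracketing index, and let $i\in\{n,n+1\}$. Both $z^*$ and $z_i$ lie in $I_\ell$, so $H[z^*,z_i]\ge s_\ell/4\ge s_n/4$. By (4),

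$$|z_{n+2}-z^*|=\left|\frac{s_n}{H[z^*,z_i]}-1\right|\frac{|H_i|}{s_n}\le\frac{3|H_i|}{s_n}.$$

Now take the geometric mean over the two values of $i$.

From now on, let

$$\theta=\max\left\{\frac1{3\gamma},\,0.99\right\},\qquad L=|z_1-z_0|.$$

**Lemma 4.** *Let $\varphi$ be $\gamma$-admissible with $\gamma\ge1/3$, and let $0$ be bracketing.*

*(a) If $n+1$ is bracketing, then $V_{n+1}\le0.8\,V_n$.*

*(b) Let $n$ be one-sided, and let $n'$ be the next one-sided index. If $n'\ne n+2$, then $V_{n'}\le0.99^{\,n'-n}V_n$.*

*(c) For all $n$, we have $V_n\le5\,\theta^n(s_0L)^\tau/s_0$.*

*Proof.* We note that

$$\max_{r>0}\frac{r^\nu}{1+r}=\nu^\nu(1-\nu)^{1-\nu}<0.62.\tag{14}$$

(a) If $n$ is one-sided, then the ratio (10) is less than $0.62$, by (14). If $n$ is bracketing, it is at most $(3/4)^\nu<0.8$, by F2.

(b) There are two cases.

(i) $n'=n+1$: Put $t=1-q_{n+1}$. By F1, $t\ge1/4$ and

$$q_nq_{n+1}\le\left(1-\frac1{4t}\right)(1-t)=\frac{9t}{16}-\frac{(5t-2)^2}{16t}\le\frac{9t}{16}.$$

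Since $\nu>3/4$, the ratio (10) is at most $(9/16)^{3/4}t^{-1/4}<0.92$.

(ii) $n'=n+m+1$ with $m\ge2$: Put $r_i=-q_{n+i}>0$ and $f(r)=r^\tau/(1+r)$. By (10),

$$\frac{V_{n'}}{V_n}=\frac{(q_nq_{n'})^\nu}{1-q_{n'}}\prod_{i=1}^mf(r_i).$$

By F1, the first factor is at most $4(q_nq_{n'})^\nu\le4$. By F2 and $1+r\ge2\sqrt r$,

$$f(r_i)f(r_{i+1})\le\tfrac14(r_ir_{i+1})^{\tau-1/2}\le\tfrac3{16}.$$

If $m$ is even, we group all the $f(r_i)$ in pairs. If $m$ is odd, we group all but the first, and use F1, F3 and (14) to get

$$(q_nq_{n'})^\nu f(r_1)=(q_nr_1q_{n'})^\nu\,\frac{r_1^\nu}{1+r_1}\le0.62\left(\tfrac94\right)^\nu<\tfrac54.$$

In either case, with $i=\lfloor m/2\rfloor\ge1$,

$$V_{n'}/V_n\le5\,(3/16)^i\le(15/16)^i\le0.99^{4i}\le0.99^{m+1}.$$

(c) Put $\bar V=(s_0L)^\tau/s_0$. Since $|H_0|+|H_1|=s_0L$, we have $V_0\le\bar V$. By (a), the claim holds as long as all indices are bracketing. Let $m$ be the first one-sided index, if there is one. By F2,

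$$|H_{m+1}|\le|H_m|\le(3/4)^{(m-1)/2}s_0L,$$

and by Lemma 1(b), $s_m\ge s_0/4$. Hence

$$V_m\le4\,(3/4)^{\nu(m-1)}\bar V\le5\cdot0.8^m\,\bar V.$$

By (b) and Lemma 3, the claim passes from each one-sided index to the next. By (a), it also holds at the bracketing indices which follow a one-sided index. $\square$

**Theorem 5.** *Consider the secant method for (2), where $\varphi$ is $\gamma$-admissible with $\gamma\ge1/3$.*

*(a) If $H(z_0)H(z_1)<0$, then*

$$|z_{n+2}-z^*|\le125\,\theta^{n/\tau}\,|z_1-z_0|,\qquad n=0,1,\dots\tag{15}$$

*(b) If $\gamma>1/3$, then $z_n\to z^*$ for all $z_0\ne z_1$.*

*(c) If $\varphi=|t|^{4/3}$ and $c\ne0$, then $z_n\to z^*$ for all $z_0\ne z_1$.*

*In particular, the secant method solves (1) from any two distinct points when $\varphi=|t|^\alpha$ and $4/3\le\alpha\le2$.*

*Proof.* (a) Let $J=[z^*-125L,\,z^*+125L]$. It contains $I_0$, so the slope of $H$ across $J$ is at least $s_0/250$. Assume inductively that $z_n,z_{n+1}\in J$. By Lemma 1(b),

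$$s_n\ge s_0/1000.\tag{16}$$

By F4 and Lemma 4(c),

$$|z_{n+2}-z^*|\le3\,(5\theta^n)^{1/\tau}(s_0/s_n)^{1-1/\tau}L.$$

Since $5^{1/\tau}<2.71$ and $1000^{1-1/\tau}<14$, we obtain (15). In particular $z_{n+2}\in J$, which completes the induction.

(b) If some index is bracketing, apply (a) from that index on, noting that $\theta<1$. Otherwise $0<q_n<1$ for all $n\ge1$. Then $z_1,z_2,\dots$ is monotone and bounded, and $s_n\le s_0$ by (5). Hence $|H_{n+1}|\le s_0|z_{n+2}-z_{n+1}|\to0$, and $z_n\to z^*$.

(c) As in (b), we may assume that $0$ is bracketing. By (a), the iterates are bounded and (16) holds. By F4, it is enough to prove that $V_n\to0$.

Suppose not. By Lemmas 3 and 4, there are infinitely many one-sided indices, and $V_n$ decreases along them to a limit $V_\infty>0$. By Lemma 4(b), they are eventually spaced two apart. At these indices $|H_nH_{n+1}|^\nu\ge V_\infty s_0/1000$. Since the values $H_n$ are bounded, they are also bounded away from zero.

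Take a limit of $(z_n,\dots,z_{n+3})$ along a subsequence of one-sided indices. We have $0<q_n,q_{n+2}\le3/4$ and $q_{n+1}<0$, so consecutive points remain distinct in the limit. By continuity, the four limit points are consecutive secant iterates which satisfy the hypotheses of Lemma 3. For them, both values of $V$ in that lemma equal $V_\infty$. This contradicts the strict inequality. $\square$

We remark that if $\varphi=|t|^\alpha$ and $z^*\notin\{d_j\}$, then $z^*$ is a simple root near which $H$ is smooth. The convergence in Theorem 5 is then eventually superlinear, of order at least $\tau$, by the classical local theory [1]. The bound (15) holds also when $z^*$ is close to, or equal to, one of the $d_j$.

For (1), a bracketing pair is available at once. If $\xi>1$, then $H(\min_jd_j)<0<\xi-1=H(0)$. The case $\xi<-1$ is symmetric. This leads to the following replacement for Algorithm B of [3].

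**Algorithm S (Secant Solver for (1) with $\varphi=|t|^\alpha$, $4/3\le\alpha\le2$)**

1. Set $z_1=0$. Set $z_0=\min_jd_j$ if $\xi>1$, and $z_0=\max_jd_j$ if $\xi<-1$.
2. Apply (4) until the required accuracy is reached.

By Theorem 5, any other pair of distinct points may be used in Step 1. For instance, one of them may be the value from the previous relaxation sweep.

## 4 Sharpness and Comparison with Newton's Method

In this section $\varphi=|t|^\alpha$ and $\gamma=\alpha-1$. We first show that below $4/3$, global convergence fails for every choice of the data.

**Theorem 6.** *Let $1<\alpha<4/3$. For every equation (2), there is a nonempty open set of starting pairs for which the secant iterates satisfy $|z_n|\to\infty$.*

*Proof.* Put $N=1/\gamma>3$. We first consider $H^0(z)=\operatorname{sgn}(z)|z|^{1/N}$, with $z_0=1$ and $z_1=q^N$, $0<q<1$. By (4),

$$-z_2=g(q)\equiv\frac{q-q^N}{1-q},\qquad\frac{z_3}{z_2}=\frac{u-u^N}{1+u},\qquad\text{where }u^N=\frac{q^N}{g(q)}.$$

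The function $g(q)=(1-q^N)/(1-q)-1$ increases strictly from $0$ to $N-1$. Let $g(\bar q)=1$, that is, $\bar q^N=2\bar q-1$. Since $N>3$, we have $g(1/\tau)>1$. Therefore $\bar q<1/\tau$, or equivalently $\bar q^2+\bar q<1$.

For $\bar q\le q<1$, we have $u\le q$. Hence we can define $Q(q)>0$ by $Q^N=z_3/z_2$, and $Q^N<1/2$. At the left endpoint,

$$Q(\bar q)^N=\frac{1-\bar q}{1+\bar q}>2\bar q-1=\bar q^N.$$

Thus $Q$ has a fixed point $q^*\in(\bar q,1)$, and $g(q^*)>1$. At this point $u^N<Q^N<u-u^N$, so $u^{N-1}<1/2$. Now

$$\frac{d\log u}{d\log q}=\frac1N\left(\frac{N-1}{1-q^{N-1}}-\frac q{1-q}\right),\qquad\frac{d\log Q}{d\log u}=\frac1N\left(\frac1{1+u}-\frac{(N-1)u^{N-1}}{1-u^{N-1}}\right).$$

The first derivative is positive because $1-q^{N-1}\le(N-1)(1-q)$. It is at most one because $g$ increases. The second lies in $(-1,1)$ at the fixed point. Hence $|Q'(q^*)|<1$.

It follows that there are $\delta>0$ and a compact interval $J\subset(0,1)$ around $(q^*)^N$ such that, for $H^0$,

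$$z_1/z_0\in J\quad\Longrightarrow\quad z_3/z_2\in\operatorname{int}J\ \text{ and }\ |z_2|>(1+\delta)|z_0|.\tag{17}$$

For the function $H$ in (2), we have

$$\frac{H(Rz)}{\alpha H^0(R)\sum_j\beta_j}\to H^0(z)\qquad\text{as }|R|\to\infty,$$

uniformly for bounded $z$. The secant method commutes with scaling of the variable and of the function. Take $R=z_0$. Since $J$ is compact, (17) holds also for $H$ whenever $|z_0|\ge R_0$, for some $R_0$. Applying it repeatedly gives $|z_n|\to\infty$. $\square$

The starting points in Theorem 6 need only be far away on the natural scale of the equation. If the four neighbors in (1) agree, that scale is $(4\alpha\beta)^{-1/\gamma}$, measured from their common value. It equals $10^{-4}$ for $\alpha=1.25$ and $\beta=2$.

For comparison, we determine the threshold for Newton's method. The proof combines two known ideas: the quadratic majorization used in half-quadratic regularization [6], and the exclusion of two-cycles as in [9].

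**Theorem 7.** *Consider Newton's method for (2) with $c\ne0$. If $3/2\le\alpha\le2$, it converges to $z^*$ from all but countably many starting points. If $1<\alpha<3/2$, it diverges from every starting point of sufficiently large modulus.*

*Proof.* The case $\alpha=2$ is linear, so let $\alpha<2$. The Newton map $P(z)=z-H(z)/H'(z)$ extends continuously by $P(d_j)=d_j$. As $|z|\to\infty$, we have $P(z)/z\to1-1/\gamma$. This is less than $-1$ when $\gamma<1/2$, which proves the second assertion.

Let $\gamma\ge1/2$, and let $F$ be a primitive of $H$. It is strictly convex and coercive. By the concavity of $s\mapsto s^{\alpha/2}$,

$$F(z+h)\le F(z)+H(z)h+\frac{H'(z)}{2\gamma}h^2,\qquad z\notin\{d_j\}.$$

Hence $F(P(z))\le F(z)$. Every orbit is therefore bounded, and its limit points lie in one level set of $F$. There are at most two of them, and $P$ permutes them.

Suppose that there are two, $x<y$. They cannot both be fixed, since the steps would then tend to zero and the set of limit points would be connected. So $P$ exchanges them, which means that $-H(x)=H'(x)(y-x)$ and $H(y)=H'(y)(y-x)$. By (7),

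$$H[x,y]=H'(x)+H'(y)\ge2\sqrt{H'(x)H'(y)}\ge2\gamma H[x,y].$$

Thus equality holds throughout. It gives $H(x)+H(y)=0$, while Lemma 1(a) gives $H(x)+H(y)=-2c$. This is a contradiction.

Every orbit therefore converges to a fixed point, which is $z^*$ or some $d_j$. If $d_j\ne z^*$, then $|P(z)-z|$ is of exact order $|z-d_j|^{1-\gamma}$ near $d_j$. Hence $|P(z)-d_j|/|z-d_j|\to\infty$ as $z\to d_j$, and an orbit can converge to $d_j$ only by landing on it. On each component of $\mathbb R\setminus\{d_j\}$, the map $P$ is analytic, and it is nonconstant because $H$ is not affine there. So only countably many orbits land on some $d_j$. $\square$

We collect the results in Table 1.

| | $1<\alpha<4/3$ | $4/3\le\alpha<3/2$ | $3/2\le\alpha\le2$ |
|---|---|---|---|
| Newton | diverges on an open set | diverges on an open set | converges outside a countable set |
| Secant | diverges on an open set | always converges | always converges |

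Table 1: Dependence on the starting points for equation (1) with $\varphi=|t|^\alpha$, in exact arithmetic. Each entry holds for all $\beta>0$ and all values of the neighbors.

## 5 Conclusions

We have determined when the scalar equations of two-phase denoising with the potential $|t|^\alpha$, $1<\alpha\le2$, can be solved by the secant method or by Newton's method without a prepared initial guess. The threshold is $4/3$ for the secant method. For Newton's method it is $3/2$, with a countable set of starting points excepted. The key step is a cross-ratio inequality which is independent of the neighbors and is exact on the four-cycle of the cube root. For $\alpha<4/3$, both iterations can diverge, and a safeguard or an initial guess such as the one in [3] is still needed.

## References

[1] R. P. Brent, *Algorithms for Minimization without Derivatives*. Englewood Cliffs, Prentice-Hall, 1973.

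[2] O. Burdakov, Y.-H. Dai, and N. Huang, "Stabilized Barzilai-Borwein method," *Journal of Computational Mathematics*, 37 (2019), pp. 916–936; arXiv:1907.06409.

[3] R. H. Chan, C.-W. Ho, and M. Nikolova, "Convergence of Newton's method for a minimization problem in impulse noise removal," *Journal of Computational Mathematics*, 22 (2004), pp. 168–177.

[4] R. H. Chan, C.-W. Ho, and M. Nikolova, "Salt-and-pepper noise removal by median-type noise detectors and detail-preserving regularization," *IEEE Transactions on Image Processing*, 14 (2005), pp. 1479–1485.

[5] R. H. Chan, C. Hu, and M. Nikolova, "An iterative procedure for removing random-valued impulse noise," *IEEE Signal Processing Letters*, 11 (2004), pp. 921–924.

[6] P. Charbonnier, L. Blanc-Féraud, G. Aubert, and M. Barlaud, "Deterministic edge-preserving regularization in computed imaging," *IEEE Transactions on Image Processing*, 6 (1997), pp. 298–311.

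[7] W. de Melo and S. van Strien, *One-Dimensional Dynamics*. Berlin, Springer, 1993.

[8] A. Garijo and X. Jarque, "Global dynamics of the real secant method," *Nonlinearity*, 32 (2019), pp. 4557–4578; arXiv:1812.10954.

[9] W. Kahan, "No period two implies convergence, or why use tangents when secants will do?," *Memorandum UCB/ERL M79/61*, University of California, Berkeley, 1979.

[10] M. Nikolova, "A variational approach to remove outliers and impulse noise," *Journal of Mathematical Imaging and Vision*, 20 (2004), pp. 99–120.
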